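# Arbitrary Subgradients in the Inertial Two-Step Proximal Method: The Inertia Threshold Is 2/(κ+1) for Mixed Variational Inequalities with κ ≥ 3 and Slowly Varying Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rehman, Kumam, Argyros, Shutaywi and Shah proposed an inertial two-step proximal method for strongly pseudomonotone equilibrium problems and stated that it converges for inertia below $1/6$. One of its steps is taken over a half-space built from a subgradient. We study how much inertia is admissible when this subgradient is arbitrary, as their algorithm allows, or carries a vanishing error. Consider strongly pseudomonotone mixed variational inequalities in a Hilbert space, with condition number $\kappa\ge3$, and diminishing non-summable stepsizes whose consecutive ratios tend to one. We prove strong convergence whenever the inertial factors tend to a positive limit below $2/(\kappa+1)$. Above this value the iterates can be unbounded in the plane, either with exact subgradients or with a linear operator and arbitrarily small errors. Below it, we find the exact worst-case rate exponent for strongly monotone operators and exact subgradients; it decreases as the inertia grows. For general Lipschitz-type bifunctions with constants $k_1=k_2$ and modulus $\gamma<k_1+k_2$, and the same stepsizes, we locate the threshold within a factor of 20.

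**Keywords:** subgradient extragradient methods; inertial methods; strongly pseudomonotone bifunctions; inexact subgradients; sharp thresholds; variational inequality problems

## 1. Introduction

Let $\mathbb E$ be a real Hilbert space, let $K\subset\mathbb E$ be nonempty, closed and convex, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ vanish on the diagonal of $K$. We consider the equilibrium problem of Blum and Oettli [1]:

$$\text{find } p^*\in K \text{ with } f(p^*,y)\ge0\quad\text{for all } y\in K. \tag{1}$$

An important case is the mixed variational inequality, in which

$$f(u,v)=\langle G(u),v-u\rangle+g(v)-g(u), \tag{2}$$

the operator $G:\mathbb E\to\mathbb E$ is $L$-Lipschitz, and $g:\mathbb E\to\mathbb R$ is convex and continuous. This form includes variational inequalities and Nash–Cournot models with affine prices and nonsmooth convex costs.

The methods of Korpelevich [2] and Popov [3] project twice onto $K$ in each iteration. Censor, Gibali and Reich [4] replaced one of Korpelevich's projections by a projection onto a half-space, and Malitsky and Semenov [5] did the same for Popov's method. Lyashko and Semenov [6] carried Popov's method over to (1), and Hieu [7] treated strongly pseudomonotone problems with diminishing stepsizes.

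Inertial terms go back to Polyak [8] and, for proximal methods, to Alvarez and Attouch [9]. Algorithm 2 of Rehman et al. [10] combines all of these ideas. Its inertial step is a minimization over

$$\Pi_n=\{y\in\mathbb E:\langle u_n-\lambda_n\omega_n-v_n,\,y-v_n\rangle\le0\}, \tag{3}$$

where $\omega_n$ is a subgradient of $f(v_{n-1},\cdot)$ at $v_n$. Theorem 2 of [10] asserts strong convergence for nondecreasing inertial factors with supremum below $1/6$, whatever the constants of the problem are.

The proof in [10] uses $p^*\in\Pi_n$. This holds for the subgradient that occurs in the optimality condition for $v_n$, but the algorithm does not require that choice. Prescribing it does not remove the difficulty in inexact computation. If $v_n$ is interior to $K$, the resulting normal vector in (3) is zero, so an error of any size determines the direction of the half-space. The perturbation results of Dong et al. [11] do not cover this situation, because their perturbed half-spaces still contain $K$.

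The purpose of this paper is to determine how much inertia remains admissible without the inclusion $K\subset\Pi_n$. Let $\gamma$ be the modulus of strong pseudomonotonicity and $\alpha>0$ the limit of the inertial factors. Put

$$\kappa=\frac L\gamma,\qquad \Lambda_n=\sum_{j=0}^n\lambda_j,\qquad \rho=\gamma-\frac{\alpha(L-\gamma)}{2(1-\alpha)}. \tag{4}$$

Then $\rho>0$ exactly when $\alpha<2/(\kappa+1)$. For diminishing non-summable stepsizes we prove the following.

- Suppose that $\alpha<1/2$, $\lambda_{n+1}/\lambda_n\to1$ and $\rho>0$. For bifunctions (2), the method converges strongly for all choices of subgradients and all vanishing errors in them. If $G$ is $\gamma$-strongly monotone and the subgradients are exact, the distance to the solution is at most $e^{-(\rho-o(1))\Lambda_n}$.
- If $\kappa>1$, $\rho\ne0$ and the stepsizes are small enough, there are planar strongly monotone problems on which this distance equals $e^{-(\rho+o(1))\Lambda_n}$. Hence the exponent is optimal, and so is the threshold when $\kappa\ge3$. No positive inertia is safe for all condition numbers.
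- Under the conditions $\alpha<1/2$ and $\lambda_{n+1}/\lambda_n\to1$, the method converges for the general bifunctions of [10] if $\alpha<\gamma/(10(k_1+k_2)+\gamma)$, where $k_1,k_2$ are the Lipschitz-type constants.

Planar rotations are a standard test of parameter ranges; see Cortild and Peypouquet [12] for inertia and Shehu [13] for stepsizes. In our example the instability comes from the half-space, which deflects the inertial displacement outwards. Our convergence proof treats this deflection as an unknown input subject to a quadratic inequality, a viewpoint taken from Lessard, Recht and Packard [14].

Section 2 collects definitions and known results. Section 3 proves convergence, and Section 4 constructs the examples. Section 5 specializes the results to variational inequalities. Section 6 evaluates the bounds and applies them to a Nash–Cournot model from [10].

## 2. Preliminaries

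We write $P_C$ for the metric projection onto a closed convex set $C$, and $\partial_2f(u,v)$ for the subdifferential of $f(u,\cdot)$ at $v$.

**Definition 1.** Let $\gamma,k_1,k_2>0$.

1. The bifunction $f$ is *$\gamma$-strongly pseudomonotone* on $K$ if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$ for all $u,v\in K$.
2. It satisfies the *Lipschitz-type condition* if, for all $u,v,y\in\mathbb E$,
$$f(u,y)\le f(u,v)+f(v,y)+k_1\|u-v\|^2+k_2\|v-y\|^2 .$$
3. An operator $G$ is *$\gamma$-strongly monotone* on $K$ if $\langle G(u)-G(v),u-v\rangle\ge\gamma\|u-v\|^2$ for all $u,v\in K$.

The bifunction (2) satisfies the Lipschitz-type condition with $k_1=k_2=L/2$. It is $\gamma$-strongly pseudomonotone whenever $G$ is $\gamma$-strongly monotone.

**Lemma 1** ([15]). *Let $h:\mathbb E\to\mathbb R$ be convex and continuous, let $C$ be nonempty, closed and convex, and let $\lambda>0$. A point $x^+$ minimizes $\lambda h+\frac12\|x-\cdot\|^2$ over $C$ if and only if $x^+=P_C(x-\lambda\xi)$ for some $\xi\in\partial h(x^+)$. In that case*
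$$\langle x^+-x,\,x^+-y\rangle\le\lambda\big(h(y)-h(x^+)\big)\quad\text{for all } y\in C.$$

**Lemma 2** ([16]). *Let $V_n\ge0$ satisfy $V_n\le(1-s_n)V_{n-1}+s_n\delta_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$ and $\delta_n\to0$. Then $V_n\to0$.*

**Lemma 3** ([17,18]). *Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every set-valued map from $X$ to $X$ with closed graph and nonempty convex values has a fixed point.*

## 3. The Algorithm with Arbitrary Subgradients and Its Convergence Analysis

When all tolerances $\varepsilon_n$ are zero, the following scheme is Algorithm 2 of [10], run without its stopping test.

---

**Algorithm 1.** Inertial two-step proximal method with tolerances $\varepsilon_n\ge0$.

**Initialization:** Choose $u_{-1},v_{-1}\in\mathbb E$ and compute
$$u_0=\arg\min_{y\in K}\{\lambda_0f(v_{-1},y)+\tfrac12\|u_{-1}-y\|^2\}.$$
For $n=0,1,\dots$, perform the following steps.

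**Step 1:** Compute $v_n=\arg\min_{y\in K}\{\lambda_nf(v_{n-1},y)+\frac12\|u_n-y\|^2\}$.

**Step 2:** Take any $\omega_n$ with $\operatorname{dist}(\omega_n,\partial_2f(v_{n-1},v_n))\le\varepsilon_n$, and define $\Pi_n$ by (3).

**Step 3:** With $t_n=u_n+\alpha_n(u_n-u_{n-1})$, compute
$$u_{n+1}=\arg\min_{y\in\Pi_n}\{\lambda_nf(v_n,y)+\tfrac12\|t_n-y\|^2\}.$$

---

**Assumption 1.** Problem (1) has a solution $p^*$, and:

- (B1) $f$ is $\gamma$-strongly pseudomonotone on $K$, and $f(u,u)=0$ for $u\in K$;
- (B2) $f$ satisfies the Lipschitz-type condition with constants $k_1,k_2$;
- (B3) $f(u,\cdot)$ is convex and subdifferentiable, hence continuous, on $\mathbb E$ for every $u$.

**Assumption 2.** We have $\alpha_n\in[0,1)$, $\alpha_n\to\alpha\in(0,\frac12)$ and $\varepsilon_n\to0$. The stepsizes are positive and satisfy
$$(S_1)\ \ \lambda_n\to0,\qquad (S_2)\ \ \sum_n\lambda_n=\infty,\qquad (S_3)\ \ \lambda_{n+1}/\lambda_n\to1.$$

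The solution is unique by (B1). In this section we translate it to the origin. We put $k=k_1+k_2$ and
$$H(x)=-f(x,0)-\gamma\|x\|^2,$$
so that $H\ge0$ on $K$. We also write
$$a_n=v_n-u_n,\qquad e_n=u_{n+1}-v_n,\qquad w_n=v_n-v_{n-1}=a_n+e_{n-1},\qquad F_n=-f(v_{n-1},v_n).$$

**Lemma 4.** *Under Assumption 1, for $n\ge1$,*
$$\langle a_n,w_n\rangle\le\lambda_nF_n, \tag{5}$$
$$\langle a_n,v_n\rangle\le\lambda_n\big(F_n-\gamma\|v_{n-1}\|^2-H(v_{n-1})\big), \tag{6}$$
$$\|e_n\|^2-\alpha_n\langle a_{n-1}+e_{n-1},e_n\rangle\le\lambda_n\big(k_1\|w_n\|^2+k_2\|e_n\|^2+\varepsilon_n\|e_n\|\big). \tag{7}$$

**Proof.** Applying Lemma 1 to Step 1 with $y=v_{n-1}$ and $y=0$ gives (5) and (6). Since $v_n\in\Pi_n$, we may apply Lemma 1 to Step 3 with $y=v_n$:
$$\langle a_n+e_n-\alpha_n(a_{n-1}+e_{n-1}),\,e_n\rangle\le-\lambda_nf(v_n,u_{n+1}).$$
Since $u_{n+1}\in\Pi_n$, we also have
$$-\langle a_n,e_n\rangle\le\lambda_n\langle\omega_n,e_n\rangle\le\lambda_n\big(f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)+\varepsilon_n\|e_n\|\big).$$
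Adding these inequalities and using (B2) gives (7). $\square$

Inequality (7) is the only information about $\Pi_n$ that we use. It does not make the distance to the solution decrease, so we supplement that distance by a second function.

**Definition 2.** Let $L>0$ and $\gamma_0\in\mathbb R$. A function $\Psi:K\to[0,\infty)$ is an *$(L,\gamma_0)$-potential* if there is $A\ge0$ with the following two properties. First, $\Psi(x)\le H(x)+A\|x\|^2$ on $K$. Second, for all $u,v\in K$ there is $b\in\mathbb E$ such that $\|b\|\le L\|u\|$, $\langle b,u\rangle\ge\gamma_0\|u\|^2$ and
$$\Psi(v)-\Psi(u)\le f(u,v)-\langle b,v-u\rangle+A\|v-u\|^2. \tag{8}$$

**Lemma 5.** *Let Assumption 1 hold, and let $f$ have the form (2) with $L\ge\gamma$. Then*
$$\Psi(x)=\int_0^1\langle G(tx),x\rangle\,dt+g(x)-g(0)-\frac\gamma2\|x\|^2$$
*is an $(L,\gamma)$-potential. If $G$ is $\gamma$-strongly monotone on $K$, then $\Psi\le H$.*

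**Proof.** For $x\in K$ and $0<t\le1$, we have $f(tx,0)\le-\gamma t^2\|x\|^2$. By the convexity of $g$, this gives
$$\langle G(tx),x\rangle+g(x)-g(0)\ge\gamma t\|x\|^2.$$
Integration shows that $\Psi\ge0$. Moreover,
$$\Psi(x)-H(x)=\frac\gamma2\|x\|^2-\int_0^1\langle G(x)-G(tx),x\rangle\,dt .$$
This is at most $L\|x\|^2$, and it is at most $0$ if $G$ is $\gamma$-strongly monotone.

To prove (8), we bound the curl of $G$. Put $\sigma=\sqrt{L^2-\gamma^2}$, and let $\Delta\subset K$ be a nondegenerate triangle. The component of $G$ tangent to its plane is an $L$-Lipschitz planar field, so it is differentiable almost everywhere. By (B1), the equilibrium problem on $\Delta$ has at most one solution. Let $x$ be a relative interior point of $\Delta$ that is not such a solution and at which the derivative $M$ exists.

There is $y\in\Delta$ with $f(x,y)<0$. By convexity, $f(x,\cdot)$ is negative on the segment $(x,y]$ and positive on the opposite ray. It therefore has a zero $y_r$ on each circle in $\Delta$ with center $x$ and small radius $r$. By (B1),
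$$\langle G(y_r)-G(x),y_r-x\rangle=-f(x,y_r)-f(y_r,x)\ge\gamma r^2 .$$
Letting $r\to0$ along a subsequence gives a unit vector $h$ with $\langle Mh,h\rangle\ge\gamma$. In an orthonormal basis starting with $h$, we have $M_{11}\ge\gamma$, and the first row and column of $M$ have norm at most $L$. Hence $|M_{12}|,|M_{21}|\le\sigma$. The curl is thus at most $2\sigma$ in absolute value almost everywhere. By Green's theorem, the circulation of $G$ around $\Delta$ is at most $2\sigma$ times its area in absolute value.

Apply this to the triangle with vertices $0,u,v$; if it is degenerate, the circulation is zero. Let $w=v-u$, and let $w^\perp$ be the component of $w$ orthogonal to $u$. The line integral of $G$ from $u$ to $v$ is at most $\langle G(u),w\rangle+\frac L2\|w\|^2$. Therefore
$$\Psi(v)-\Psi(u)\le f(u,v)-\gamma\langle u,w\rangle+\sigma\|u\|\|w^\perp\|+\tfrac L2\|w\|^2 .$$
This gives (8) with $A=L$ and $b=\gamma u-\sigma\|u\|w^\perp/\|w^\perp\|$, where the last term is omitted if $w^\perp=0$. $\square$

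For general bifunctions we use an infimum over chains, as in Rockafellar's construction of convex potentials [19], together with Young's point-removal argument [20].

**Lemma 6.** *Under Assumption 1, there is a $(20k,-20k)$-potential.*

**Proof.** Put $U(x)=-f(x,0)$, which is nonnegative on $K$. For a chain $x_0,\dots,x_N$ in $K$, write $\delta_r=\|x_r-x_{r-1}\|$. Let $\Psi(x)$ be the infimum of
$$U(x_0)+12k\|x_0\|^2+\sum_{r=1}^N\Big(f(x_{r-1},x_r)+20k(\|x_r\|+\delta_r)\delta_r\Big) \tag{9}$$
over all chains with $N\ge0$ and $x_N=x$. We first show that (9) is at least $U(x)$.

Consider a block $x_i,\dots,x_j$ of length $s=\delta_{i+1}+\dots+\delta_j$. If it has $q\ge1$ interior points, one of them has two adjacent edges of total length at most $2s/q$. By (B2), deleting this point increases the sum of the values of $f$ by at most $4ks^2/q^2$. The deletion does not increase the length. Since $4\sum q^{-2}<7$, repeated deletion and one more use of (B2) give
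$$\sum_{r=i+1}^jf(x_{r-1},x_r)\ge f(x_i,x_j)-7ks^2\ge U(x_j)-U(x_i)-k\big(8s^2+\|x_j\|^2\big). \tag{10}$$

Divide the chain into blocks, starting from its right end. Given $j\ge1$, take the largest $i<j$ for which $s\ge\|x_j\|/2$. Then $s-\delta_{i+1}\le\|x_j\|/2$. Hence $\|x_r\|\ge\|x_j\|/2$ for $i<r\le j$, and $s^2\le s\|x_j\|+\delta_{i+1}^2$. It follows that
$$8s^2+\|x_j\|^2\le10s\|x_j\|+8\delta_{i+1}^2\le20\sum_{r=i+1}^j(\|x_r\|+\delta_r)\delta_r .$$
If no such $i$ exists, the remaining block $x_0,\dots,x_j$ has $s<\|x_j\|/2\le\|x_0\|$, so $8s^2+\|x_j\|^2\le12\|x_0\|^2$. Summing (10) over the blocks proves that $\Psi\ge U\ge0$.

The chain with $N=0$ gives $\Psi(x)\le H(x)+(\gamma+12k)\|x\|^2$. Appending $v$ to a chain ending at $u$ gives, with $w=v-u$,
$$\Psi(v)-\Psi(u)\le f(u,v)+20k\|u\|\|w\|+40k\|w\|^2 .$$
Thus (8) holds with $b=-20k\|u\|w/\|w\|$, or with $b=0$ if $w=0$. $\square$

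The next lemma is purely algebraic. Put
$$\tau=\frac\alpha{2-\alpha},\qquad m=\frac1{1-\tau},\qquad c=\frac{\alpha(1-2\alpha)}4,$$
and define
$$\ell_n=\tau\Big(a_n+\frac\alpha2e_{n-1}\Big)-\Big(1-\frac\alpha2\Big)e_{n+1},\qquad B_n=\alpha\tau\Big(\langle a_n,w_n\rangle-\frac{\|w_n\|^2}{2m}\Big),$$
$$Q_n=\frac\alpha2\|e_{n+1}\|^2+\frac\alpha4\|e_{n+1}-e_n\|^2,\qquad D_n=\|e_{n+1}-e_n\|^2+\|e_n-e_{n-1}\|^2 .$$

**Lemma 7.** *For $n\ge1$,*
$$(1-\tau^2)w_n+e_{n+1}-e_{n-1}=(1+\tau)(a_n-\ell_n), \tag{11}$$
$$Q_n-Q_{n-1}\le\|e_{n+1}\|^2-\alpha\langle a_n+e_n,e_{n+1}\rangle+B_n-\|\ell_n\|^2-cD_n. \tag{12}$$

**Proof.** Identity (11) follows from $(1+\tau)\alpha/2=\tau$ and $(1+\tau)(1-\alpha/2)=1$. Substituting $w_n=a_n+e_{n-1}$ in $B_n$ gives
$$B_n=\tau^2\Big\|a_n+\frac\alpha2e_{n-1}\Big\|^2-\frac{\alpha^2}4\|e_{n-1}\|^2 .$$
Expanding $\|\ell_n\|^2$ and using $2\tau(1-\alpha/2)=\alpha$, we obtain
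$$\begin{aligned}&\|e_{n+1}\|^2-\alpha\langle a_n+e_n,e_{n+1}\rangle+B_n-\|\ell_n\|^2\\&\quad=\frac\alpha2\big(\|e_{n+1}\|^2-\|e_n\|^2\big)+\frac\alpha2\|e_{n+1}-e_n\|^2-\frac{\alpha^2}4\|e_{n+1}-e_{n-1}\|^2\\&\quad=Q_n-Q_{n-1}+\frac\alpha4D_n-\frac{\alpha^2}4\|e_{n+1}-e_{n-1}\|^2 .\end{aligned}$$
Since $\|e_{n+1}-e_{n-1}\|^2\le2D_n$, this proves (12). $\square$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider any run of Algorithm 1.*

*(i) If $f$ has the form (2) with $L\ge\gamma$, and $\alpha<2/(\kappa+1)$, then $u_n$, $v_n$ and $t_n$ converge strongly to $p^*$.*

*(ii) If, in addition, $G$ is $\gamma$-strongly monotone on $K$ and all $\varepsilon_n=0$, then $\|v_n-p^*\|=O(e^{-\rho'\Lambda_n})$ for every $\rho'<\rho$, with $\rho$ as in (4).*

*(iii) For general $f$, the three sequences converge strongly to $p^*$ if $\alpha<\gamma/(10k+\gamma)$.*

**Proof.** Let $\Psi$ be an $(L,\gamma_0)$-potential. For (i) and (ii) we take it from Lemma 5, so $\gamma_0=\gamma$. For (iii) we take it from Lemma 6, so $L=20k$ and $\gamma_0=-L$. Put
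$$\rho_0=m\big((1-\tau^2)\gamma+\tau^2\gamma_0-\tau L\big).$$
In the first case $\rho_0=\rho$. In the second, $\rho_0=(1+\tau)\big(\gamma-\frac{\alpha L}{2(1-\alpha)}\big)$. In both cases the hypothesis on $\alpha$ says that $\rho_0>0$. Also $c>0$, because $\alpha<1/2$.

*Step 1: the Lyapunov function.* Define
$$W_n=\frac12\|v_n\|^2+\frac\tau L\Psi(v_n)+\frac{Q_n}{\alpha L\lambda_n},\qquad V_n=W_n+\langle e_n+e_{n+1},v_n\rangle-\frac{k_1\lambda_{n+1}}{\alpha L\lambda_n}\|w_{n+1}\|^2 .$$
We have $\|e_n\|^2+\|e_{n+1}\|^2=O(Q_n)=O(\lambda_nW_n)$. From (5), (8) and $\Psi\ge0$,
$$\|w_{n+1}\|^2-\langle e_n,w_{n+1}\rangle\le\lambda_{n+1}\big(\Psi(v_n)+L\|v_n\|\|w_{n+1}\|+A\|w_{n+1}\|^2\big).$$
Hence $\|w_{n+1}\|^2=O(\lambda_nW_n)$ for large $n$, and so
$$V_n=(1+o(1))W_n. \tag{13}$$

*Step 2: the decrease in one iteration.* Fix a large $n$. Put $x=v_{n-1}$, and omit the index $n$ from $\lambda,a,w,\ell,F,B,D$. Let $b$ be given by (8) for the pair $(x,v_n)$, and set
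$$Z=\|a\|^2+\|e_{n-1}\|^2+\|e_n\|^2+\|e_{n+1}\|^2 .$$
We write $\lesssim$ for an inequality that holds up to an additive term $o(Z/\lambda)+O(\lambda\varepsilon_{n+1})$. In particular, terms of size $O(Z)$ may be dropped.

Insert (7), at index $n+1$, into (12). Since $\alpha_{n+1}\to\alpha$ and $\lambda_{n+1}\|e_{n+1}\|\le\lambda_{n+1}^2+Z$, we get
$$Q_n-Q_{n-1}-k_1\lambda_{n+1}\|w_{n+1}\|^2\le B-\|\ell\|^2-cD+o(Z)+O(\lambda^2\varepsilon_{n+1}).$$
By $(S_3)$, $Q_{n-1}/\lambda_{n-1}=Q_{n-1}/\lambda+o(Z/\lambda)$. Together with (8), this gives
$$V_n-V_{n-1}\lesssim\langle w+e_{n+1}-e_{n-1},x\rangle-\frac\tau L\big(F+\langle b,w\rangle\big)+\frac{B-\|\ell\|^2-cD}{\alpha L\lambda}. \tag{14}$$

Let $\hat w=w-\lambda\tau mLx+\lambda mb$. Expanding $\|\hat w\|^2$ and using the two bounds on $b$ yields
$$-\frac\tau L\langle b,w\rangle\le\frac{\tau(\|w\|^2-\|\hat w\|^2)}{2mL\lambda}-\tau^2\langle w,x\rangle+\lambda m\Big(\frac{\tau(1+\tau^2)L}2-\tau^2\gamma_0\Big)\|x\|^2 .$$
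Substitute this into (14). The term in $\|w\|^2$ cancels the one in $B$, and (11) gives
$$\begin{aligned}V_n-V_{n-1}\lesssim{}&(1+\tau)\langle a-\ell,x\rangle-\frac\tau L\Big(F-\frac{\langle a,w\rangle}\lambda\Big)+\lambda m\Big(\frac{\tau(1+\tau^2)L}2-\tau^2\gamma_0\Big)\|x\|^2\\&-\frac{\tau\|\hat w\|^2}{2mL\lambda}-\frac{\|\ell\|^2+cD}{\alpha L\lambda}.\end{aligned} \tag{15}$$

Inequality (6) can be written as
$$\langle a,x\rangle\le\lambda\Big(F-\frac{\langle a,w\rangle}\lambda\Big)-\lambda\big(\gamma\|x\|^2+H(x)\big).$$
The quantity $F-\langle a,w\rangle/\lambda$ is nonnegative by (5). After this substitution its coefficient in (15) is $(1+\tau)\lambda-\tau/L$, which is negative for large $n$. We may therefore discard it. Finally, with $\hat\ell=\ell+\lambda\tau Lx$,
$$-(1+\tau)\langle\ell,x\rangle-\frac{\|\ell\|^2}{\alpha L\lambda}=\frac{\tau(1+\tau)L}2\lambda\|x\|^2-\frac{\|\hat\ell\|^2}{\alpha L\lambda}.$$
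Since $1+\tau=m(1-\tau^2)$, the coefficients of $\lambda\|x\|^2$ add up to $-\rho_0$. Put $T=\|\hat w\|^2+\|\hat\ell\|^2+D$. For some constant $c_1>0$, we have shown that
$$V_n-V_{n-1}\lesssim-\lambda\big(\rho_0\|x\|^2+(1+\tau)H(x)\big)-c_1T/\lambda. \tag{16}$$

The vectors $w$, $\ell$, $e_{n+1}-e_n$ and $e_n-e_{n-1}$ have norms $O(\sqrt T+\lambda\|x\|)$. By (11) the same is true of $a$, and then of $e_{n-1}=w-a$. Hence
$$Z=O(T+\lambda^2\|x\|^2). \tag{17}$$
The term $o(Z/\lambda)$ in (16) can thus be absorbed by decreasing $\rho_0$ and $c_1$ by arbitrarily small amounts.

*Step 3: conclusion.* Since $\Psi\le H+A\|\cdot\|^2$, we can choose $\theta>0$ and $\rho'\in(0,\rho_0)$ with
$$\theta\Big(\frac12\|y\|^2+\frac\tau L\Psi(y)\Big)\le\rho'\|y\|^2+H(y)\quad\text{for all } y\in K. \tag{18}$$
Also $W_{n-1}=\frac12\|x\|^2+\frac\tau L\Psi(x)+O(Z/\lambda)$. Therefore (13) and (16)–(18) imply, for large $n$,
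$$V_n\le(1-\theta\lambda_n)V_{n-1}+O(\lambda_n\varepsilon_{n+1}). \tag{19}$$
By Lemma 2 and (13), $W_n\to0$. Hence $v_n\to0$ and $e_n\to0$, so $u_n\to0$ and $t_n\to0$. This proves (i) and (iii).

In case (ii) we have $\Psi\le H$, $\rho\le L$ and $\tau<1/3$. Thus (18) holds with $\theta=2\rho'$ for every $\rho'\in(0,\rho)$. The last term of (19) vanishes, so $W_n=O(e^{-2\rho'\Lambda_n})$. $\square$

## 4. A Planar Example and Its Divergence Analysis

Let $\mathbb E=K=\mathbb C$, with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Fix $0<\gamma<L$ and put
$$z=\gamma+i\sqrt{L^2-\gamma^2},\qquad G(x)=zx. \tag{20}$$
This operator is $\gamma$-strongly monotone and $L$-Lipschitz. In this section $\alpha_n\in[0,1)$, $\alpha_n\to\alpha\in(0,1)$ and $\bar\alpha=\sup\alpha_n<1$. The stepsizes need only satisfy $(S_1)$ and $(S_2)$.

We shall make the algorithm use the half-planes
$$\Pi_n=\{y:\langle(L+z)v_{n-1},\,y-v_n\rangle\ge0\}. \tag{21}$$
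The direction of the boundary line bisects the angle between the descent direction $-G(v_{n-1})$ and the outward direction $v_{n-1}$. To allow for a nonsmooth term $g$, we write its subgradients at $v_n$ and $u_n$ as $\zeta_nv_n$ and $\zeta_n'u_n$, with complex multipliers $\zeta_n,\zeta_n'$. Starting from $u_{-1}=v_{-1}\ne0$, consider
$$\begin{cases}u_0=u_{-1}-\lambda_0(zv_{-1}+\zeta_0'u_0),\\ v_n=u_n-\lambda_n(zv_{n-1}+\zeta_nv_n),\\ u_{n+1}=P_{\Pi_n}\big(t_n-\lambda_n(zv_n+\zeta_{n+1}'u_{n+1})\big).\end{cases} \tag{22}$$

**Lemma 8.** *There are $\bar\lambda,\bar\eta,C>0$, depending only on $z$ and $\bar\alpha$, with the following property. Suppose that $\lambda_n\le\bar\lambda$ and $|\zeta_n|,|\zeta_n'|\le\bar\eta$ for all $n$. Then (21)–(22) has a unique solution. Its terms are nonzero and depend continuously on the multipliers, $u_{n+1}/v_n\to1$, and*
$$\limsup_{n\to\infty}\Big|\frac{\log|v_n|}{\Lambda_n}+\rho\Big|\le C\limsup_{n\to\infty}\eta_n,\qquad\text{where }\eta_n=|\zeta_n|+|\zeta_{n+1}'|. \tag{23}$$

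**Proof.** Take $\bar\lambda,\bar\eta\le1/2$. Each equation in (22) is then a contraction in its unknown. This gives existence and uniqueness, and it gives continuity as long as the $v_n$ are nonzero. Put
$$x_n=\frac{u_n-u_{n-1}}{v_{n-1}},\qquad y_n=\frac{u_n-v_{n-1}}{v_{n-1}},\qquad M_n=\max\{|x_n|,|y_n|\},\qquad Y_n=M_n+\lambda_n .$$
Initially $x_0=y_0=O(\lambda_0)$. Let $P$ be the projection onto $\{y:\langle L+z,y\rangle\ge0\}$. The last two equations of (22) become
$$\frac{v_n}{v_{n-1}}=\frac{1+y_n-\lambda_nz}{1+\lambda_n\zeta_n},$$
$$\frac{u_{n+1}-v_n}{v_{n-1}}=P\Big(\alpha_nx_n-\lambda_n\frac{z(v_n-v_{n-1})+\zeta_{n+1}'u_{n+1}-\zeta_nv_n}{v_{n-1}}\Big).$$
The map $P$ is nonexpansive and positively homogeneous. Hence, when $Y_n$ is small enough, $v_n\ne0$, $u_{n+1}/v_{n-1}=O(1)$, and
$$\begin{aligned}\log|v_n/v_{n-1}|&=\operatorname{Re}y_n-\gamma\lambda_n+O((Y_n+\eta_n)Y_n),\\ y_{n+1}&=\alpha_nPx_n+O((Y_n+\eta_n)Y_n),\\ x_{n+1}&=\alpha_nPx_n-\lambda_nz+O((Y_n+\eta_n)Y_n).\end{aligned} \tag{24}$$
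The implied constants depend only on $z$.

Let $\theta=(1-\bar\alpha)/2$. When $Y_n+\eta_n$ is small enough, the error terms in (24) are at most $\theta Y_n$, and so
$$M_{n+1}\le(1-\theta)M_n+(L+1)\lambda_n. \tag{25}$$
For small $\bar\lambda$ and $\bar\eta$, induction gives $M_n\le\max\{M_0,(L+1)\bar\lambda/\theta\}=O(\bar\lambda)$. Thus (24) and (25) hold for all $n$, and all terms are nonzero. From (25) we also get $M_n\to0$ and $\sum_{j\le n}Y_j=O(\Lambda_n)$. In particular, $u_{n+1}/v_n\to1$. Moreover,
$$R_n=1+\sum_{j\le n}\big(Y_j+\eta_j+|\alpha_j-\alpha|\big)Y_j$$
satisfies $\limsup R_n/\Lambda_n=O(\limsup\eta_n)$.

The vectors $\nu=(L+z)/|L+z|$ and $h=(L-z)/|L-z|$ are orthonormal, and
$$Px=\langle x,h\rangle h+\langle x,\nu\rangle_+\,\nu,$$
where $s_+=\max\{s,0\}$. Since $\langle z,\nu\rangle>0$, the last line of (24) gives
$$\langle x_{j+1},\nu\rangle_+\le\bar\alpha\langle x_j,\nu\rangle_++O((Y_j+\eta_j)Y_j).$$
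Summing this inequality, and summing the $h$-component of the same line, we obtain
$$\sum_{j\le n}\langle x_j,\nu\rangle_+=O(R_n),\qquad(1-\alpha)\sum_{j\le n}\langle x_j,h\rangle=-\langle z,h\rangle\Lambda_n+O(R_n).$$
The first two lines of (24) now yield
$$\log|v_n/v_{-1}|=-\Big(\gamma+\frac\alpha{1-\alpha}\langle z,h\rangle\operatorname{Re}h\Big)\Lambda_n+O(R_n).$$
Finally, $|L-z|^2=2L(L-\gamma)$ and $\langle z,L-z\rangle=-L(L-\gamma)$. Hence $\langle z,h\rangle\operatorname{Re}h=-(L-\gamma)/2$, and the bracket equals $\rho$. $\square$

**Theorem 2.** *Let $G$ be given by (20), and let $\alpha_n\in[0,1)$ tend to $\alpha\in(0,1)$. Let the stepsizes satisfy $(S_1)$, $(S_2)$ and $\lambda_n\le\bar\lambda$, with $\bar\lambda$ from Lemma 8. Fix $u_{-1}=v_{-1}\ne0$. In each of the following cases, the bifunction (2) satisfies Assumption 1 with $p^*=0$ and $k_1=k_2=L/2$, and Algorithm 1 has a run with*
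$$\lim_{n\to\infty}\frac{\log|v_n|}{\Lambda_n}=-\rho. \tag{26}$$

*(i) The function $g$ is zero, and the tolerances $\varepsilon_n>0$ are prescribed arbitrarily.*

*(ii) We have $\rho\ne0$, all $\varepsilon_n=0$, and $g$ is a suitable convex function depending on the parameters and the starting point.*

*In particular, in both cases $|v_n|\to\infty$ if $\alpha>2/(\kappa+1)$.*

**Proof.** In both cases we shall have $g\ge0=g(0)$, so the assertion about Assumption 1 is immediate.

(i) For any $\beta_n>0$, take
$$\omega_n=G(v_{n-1})+\beta_n\big(G(v_{n-1})+Lv_{n-1}\big). \tag{27}$$
Then $u_n-\lambda_n\omega_n-v_n=-\lambda_n\beta_n(L+z)v_{n-1}$, so (3) coincides with (21). The run is (22) with zero multipliers, and Lemma 8 gives (26). The iterates do not depend on the $\beta_n$, so these can be taken small enough to meet the tolerances.

(ii) We need $g$ to have a kink at every $v_n$, although the $v_n$ themselves depend on $g$. We resolve this by a fixed point argument. For $v\ne0$, define
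$$\varphi_v(x)=\max\big\{0,\ |v||x-v|+2\langle x-v,v\rangle+\tfrac12|v|^2\big\}.$$
This function is convex in $x$ and jointly continuous in $(v,x)$. With $\mathbb D$ the closed unit disc,
$$0\le\varphi_v(x)\le\big(3|v||x|-\tfrac12|v|^2\big)_+\le\tfrac92|x|^2,\qquad\partial\varphi_v(v)=2v+|v|\mathbb D. \tag{28}$$
We also use an elementary bound. If $\psi\ge0$ is convex, $x\ne0$ and $\xi\in\partial\psi(x)$, then
$$|\xi||x|\le\max_{|y|\le2|x|}\psi(y). \tag{29}$$
For $\xi\neq0$, this follows from the subgradient inequality at $y=x+|x|\xi/|\xi|$.

Choose $0<\eta\le\bar\eta$ with $2C\eta<|\rho|$, and choose $c_j>0$ with $18\sum_{j\ge0}c_j=\eta$. Let $X$ be the set of all multiplier sequences $\zeta=(\zeta_n,\zeta_n')_{n\ge0}$ with entries in $\eta\mathbb D$. It is convex, and it is compact and metrizable in the product topology. For $\zeta\in X$, let $u_n,v_n$ solve (21)–(22), and put
$$g_\zeta=\sum_{j\ge0}c_j\varphi_{v_j},\qquad g_{\zeta,n}=g_\zeta-c_n\varphi_{v_n}.$$
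By (28) and Lemma 8, these convex functions are finite and jointly continuous in $(\zeta,x)$. Let $\mathcal T(\zeta)$ consist of all $\tilde\zeta\in X$ such that, for every $n\ge0$,
$$(\tilde\zeta_n-2c_n)v_n\in\partial g_{\zeta,n}(v_n),\qquad\tilde\zeta_n'u_n\in\partial g_\zeta(u_n).$$
By (28) and (29), the subgradients in these two sets have norms at most $(\eta-18c_n)|v_n|$ and $\eta|u_n|$, respectively. Hence $\mathcal T(\zeta)$ is nonempty, and it is clearly convex. The graph of $\mathcal T$ is closed, because subgradient inequalities pass to the limit under joint continuity.

Lemma 3 provides a fixed point $\zeta$. Put $g=g_\zeta$. By (28),
$$\zeta_nv_n+c_n|v_n|\mathbb D\subset\partial g(v_n),\qquad\zeta_n'u_n\in\partial g(u_n). \tag{30}$$
Thus, for small $\beta_n>0$,
$$\omega_n=zv_{n-1}+\zeta_nv_n+\beta_n(L+z)v_{n-1}\in\partial_2f(v_{n-1},v_n).$$
With this choice, (3) again coincides with (21). By Lemma 1 and (30), the equations (22) are the optimality conditions of the subproblems in Algorithm 1. We have therefore obtained a run with exact subgradients.

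Since $2C\eta<|\rho|$, estimate (23) shows that $|v_n|$ tends to $0$ or to $\infty$, and $|u_n|$ does the same. By (28) and dominated convergence, $g(x)=o(|x|^2)$ both as $x\to0$ and as $|x|\to\infty$. Now (29) and (30) give $\zeta_n,\zeta_n'\to0$. A second use of (23) proves (26). $\square$

**Remark 1.** The bound $\lambda_n\le\bar\lambda$ does not restrict the conclusion about the threshold. Multiplying $f$ by a small positive constant has the same effect as shrinking all stepsizes, and it leaves $\kappa$ unchanged. Hence, for every sequence satisfying $(S_1)$ and $(S_2)$ and every constant inertia $\alpha\in(0,1)$, there is a planar problem satisfying Assumption 1 with an unbounded run. Its points $v_n$ are nonzero, so a stopping test could only return a non-solution.

Consequently, Theorem 2 of [10] is false if the subgradient is chosen freely, and no smaller positive constant in place of $1/6$ repairs it. Our examples do not contradict that theorem when the subgradient from the optimality condition is used exactly. Part (i) shows that this version is unstable under arbitrarily small errors in $\omega_n$.

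**Remark 2.** Consider all bifunctions satisfying Assumption 1 with $k_1=k_2=k/2$ and $k>\gamma$, and all stepsizes satisfying $(S_1)$–$(S_3)$. By Theorems 1(iii) and 2, the inertia threshold for this class lies between $\gamma/(10k+\gamma)$ and $2\gamma/(k+\gamma)$. The ratio of these bounds is less than 20.

## 5. Consequences for Variational Inequality Problems

For $g=0$, problem (1) asks for $p^*\in K$ with $\langle G(p^*),y-p^*\rangle\ge0$ for all $y\in K$. Algorithm 1 then reads $u_0=P_K(u_{-1}-\lambda_0G(v_{-1}))$ and
$$\begin{cases}v_n=P_K\big(u_n-\lambda_nG(v_{n-1})\big),\\ u_{n+1}=P_{\Pi_n}\big(u_n+\alpha_n(u_n-u_{n-1})-\lambda_nG(v_n)\big),\end{cases} \tag{31}$$
where $\Pi_n$ is given by (3) with $\|\omega_n-G(v_{n-1})\|\le\varepsilon_n$. The next two statements follow from Theorem 1(i) and from the proof of Theorem 2(i).

**Corollary 1.** *Let $G$ be $L$-Lipschitz, and let $\langle G(u),v-u\rangle$ be $\gamma$-strongly pseudomonotone on $K$, with $L\ge\gamma$. Suppose that a solution $p^*$ exists, Assumption 2 holds, and $\alpha<2/(\kappa+1)$. Then the sequences (31) converge strongly to $p^*$.*

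**Corollary 2.** *Let $K=\mathbb R^2$, let $G$ be the linear operator (20), and let $\alpha_n=\alpha\in(2/(\kappa+1),1)$. Suppose that the stepsizes satisfy $(S_1)$, $(S_2)$ and $\lambda_n\le\bar\lambda$. Form the half-spaces with $(1+\beta_n)G+\beta_nL\,\mathrm{Id}$ in place of $G$, where the $\beta_n>0$ are arbitrary. Then the sequences (31) tend to infinity in norm from every starting point $u_{-1}=v_{-1}\ne0$.*

These are worst-case statements. They do not assert that typical rounding errors cause divergence.

## 6. Numerical Values and a Nash–Cournot Model

The values in this section are computed from the formulas above; they are not simulation results. Table 1 uses $\alpha=0.12$, the inertia with which Algorithm 2 is tested in [10].

**Table 1.** The inertia threshold and the normalized exponent. A negative exponent corresponds to the unbounded runs of Theorem 2.

| $\kappa$ | 3 | 11 | 23 | 89 |
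|---|---|---|---|---|
| $2/(\kappa+1)$ | $1/2$ | $1/6$ | $1/12$ | $1/45$ |
| $\rho/\gamma$ at $\alpha=0.12$ | $19/22$ | $7/22$ | $-1/2$ | $-5$ |

The oligopoly model in Section 6.2 of [10] has $f(u,v)=\langle Mu+Nv+r,v-u\rangle$. This is (2) with $G(u)=(M-N^T)u+r$ and $g(v)=\langle Nv,v\rangle$. For the matrices printed there, $g$ is convex, and $M-N^T$ is block diagonal with blocks
$$\begin{pmatrix}1.5&1\\2&2\end{pmatrix},\qquad\begin{pmatrix}2&1\\2&1.8\end{pmatrix},\qquad(1).$$
Each block has Frobenius norm below $3.5$, and the eigenvalues of their symmetric parts exceed $0.229$. We may therefore take $L=3.5$ and $\gamma=0.229$, which gives $2/(\kappa+1)>0.122$. Both stepsize sequences of that experiment satisfy $(S_1)$–$(S_3)$. Theorem 1 thus guarantees convergence on this model for $\alpha=0.12$, with arbitrary vanishing errors in the $\omega_n$.

## 7. Conclusions

When its half-space is built from an arbitrary or slightly inexact subgradient, the inertial two-step proximal method tolerates only inertia of order $1/\kappa$. For strongly pseudomonotone mixed variational inequalities with $\kappa\ge3$ and stepsizes satisfying $(S_1)$–$(S_3)$, the threshold is exactly $2/(\kappa+1)$. Below it, for strongly monotone operators and exact subgradients, the worst-case exponent is $\gamma-\alpha(L-\gamma)/(2(1-\alpha))$.

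We have not settled convergence at the threshold itself, the threshold for $\kappa<3$, or convergence without $(S_3)$. For general Lipschitz-type bifunctions, the exact constant within the range of Remark 2 also remains open.
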